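# A Goldreich–Levin Theorem for List-Decodable Covariance Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $p$ be an arbitrary density on $\mathbb R^d$ that shares an $\alpha$ fraction of its mass with an unknown Gaussian. Ivkov and Kothari list-decode this Gaussian from samples in time $d^{\mathrm{poly}(1/\alpha)}$, and statistical query lower bounds indicate that the exponent must grow with $1/\alpha$. We show that this barrier disappears if the decoder can also evaluate $p$, even approximately and without its normalizing constant. Our algorithm runs in time $\mathrm{poly}(d/\alpha)$ and outputs $O(1/\alpha)$ Gaussians. One of them matches the truth up to $\mathrm{poly}(1/\alpha)$ in Mahalanobis, multiplicative spectral and relative Frobenius distance. We assume nothing about the smoothness of $p$ or the condition number of the Gaussian.

With exact evaluations we also obtain optimal accuracy, while keeping the exponent of $d$ an absolute constant. In time $\mathrm{poly}(d)\,2^{\mathrm{poly}(1/\varepsilon)}$ we find a Gaussian whose squared Hellinger distance to an arbitrary density is within $\varepsilon$ of the minimum. We also list-decode to the optimal Hellinger radius, and to the optimal parameter distance $\Theta(\alpha^{-2}\log(1/\alpha))$.

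## 1 Introduction

Suppose that one percent of a high-dimensional distribution is Gaussian and the rest is arbitrary. Why is it expensive to find the Gaussian? Is the search itself hard, or are samples a poor way of looking at a distribution?

In list-decodable learning [BBV08, CSV17], an $\alpha$ fraction of the data are inliers, and we seek a short list that contains a good hypothesis. For a Gaussian with known covariance, $\mathrm{poly}(d/\alpha)$ time suffices for dimension-independent error [CSV17]. For unknown covariance, Ivkov and Kothari [IK22] obtained the first such guarantee in total variation, with time $d^{\mathrm{poly}(1/\alpha)}$ and a list of size $2^{\mathrm{poly}(1/\alpha)}$.

Diakonikolas, Kane, Lee, Pensia and Pittas [DKL+23] later gave a $\mathrm{poly}(d/\alpha)$-time algorithm with a one-sided Frobenius guarantee. It allows the true Gaussian to be arbitrarily thinner than the estimate in a few directions. These directions are the source of the hardness. Outliers can hide one from all low-degree moments, and statistical query algorithms then have complexity $d^{(1/\alpha)^{\Omega(1)}}$ [DKS17, DKP+21].

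**List decoding with queries.** Coding theory has a similar barrier. Decoding the Hadamard code from random positions is the problem of learning parity with noise, yet Goldreich and Levin [GL89] list-decode it in polynomial time by choosing which positions to read. Our received word is the corrupted density, and reading a position means evaluating it. We can do this whenever the object of study is a model with a tractable likelihood, a posterior that we can sample, or the output of an improper density estimator such as [CK26].

It is not obvious that evaluations help. The adversary can delete most of the Gaussian in an arbitrarily fine pattern, so derivatives of $\log p$ are meaningless. If the Gaussian is very thin, a query made without knowing its orientation will miss it.

**This Work.** We show that a few non-adaptive evaluations per sample give a fully polynomial algorithm. We take three samples, slide them along an ellipse that passes through all three, and compare the likelihoods before and after. This test replaces the sum-of-squares certificates of anti-concentration used in [IK22].

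### 1.1 Our Results

**Definition 1.1 (Sample-and-Query Model).** The algorithm may draw independent samples from a density $p$ on $\mathbb R^d$. It may also evaluate, at any point, a function $\tilde p$ with $Zp\le\tilde p\le\kappa Zp$. Here $Z>0$ is unknown and $\kappa\ge1$ is known. The oracle is *exact* if $\kappa=1$.

We identify distributions with their densities and define the *overlap* and the *affinity*
$$\mathrm{ov}(p,G)=\int\min(p,G)=1-d_{\mathsf{TV}}(p,G),\qquad \mathrm{aff}(p,G)=\int\sqrt{pG}.$$
The squared Hellinger distance is $1-\mathrm{aff}$. The promise $\mathrm{ov}(p,G)\ge\alpha$ is the population version of the strong contamination model of [IK22]: the adversary may both add and delete mass.

**Definition 1.2 (Parameter Distance, after [IK22]).** We write $\mathrm{dist}(\mathcal N(\mu,\Sigma),\mathcal N(\mu',\Sigma'))\le\Delta$ if the following hold, and also hold with the two Gaussians exchanged:
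$$(\mu-\mu')(\mu-\mu')^\top\preceq\Delta(\Sigma+\Sigma'),\qquad \Sigma'\preceq\Delta\Sigma,\qquad \|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_F\le\Delta .$$

**Theorem 1.3 (Main Result).** There is an algorithm that uses $d^2\log(2d)\,\mathrm{poly}(\kappa/\alpha)$ samples and queries, runs in time $\mathrm{poly}(d\kappa/\alpha)$, and outputs $O(1/\alpha)$ Gaussians. For every Gaussian $G$ with $\mathrm{ov}(p,G)\ge\alpha$, with probability at least $0.99$, some output $H$ satisfies $\mathrm{dist}(G,H)\le\mathrm{poly}(\kappa/\alpha)$.

For constant $\kappa$ this is the error guarantee of [IK22]. The list size is optimal, as a mixture of $\lfloor1/\alpha\rfloor$ distant Gaussians shows. The query points do not depend on the answers to earlier queries.

**The Closest Gaussian.** Our second result needs no promise on $p$.

**Theorem 1.4.** Given samples and an exact oracle for any density $p$, one can find in time $\mathrm{poly}(d)\,2^{\mathrm{poly}(1/\varepsilon)}$ a Gaussian $H$ such that, with probability at least $0.99$,
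$$\mathrm{aff}(p,H)\ge\sup_{G\text{ Gaussian}}\mathrm{aff}(p,G)-\varepsilon .$$

No number of samples suffices for this task without queries, because samples cannot distinguish a Gaussian component from a mixture of very many narrow spikes drawn from it.

**Optimal List-Decoding Error.** A list of dimension-independent size can come as close to the unknown Gaussian, in Hellinger distance, as $p$ itself does.

**Theorem 1.5.** Given samples and an exact oracle, one can output $2^{\mathrm{poly}(1/(\alpha\varepsilon))}$ Gaussians in time $\mathrm{poly}(d)\,2^{\mathrm{poly}(1/(\alpha\varepsilon))}$. For every Gaussian $G$, the following hold with probability at least $0.99$.

1. If $\mathrm{aff}(p,G)\ge\alpha$, some output $H$ has $\mathrm{aff}(G,H)\ge(1-\varepsilon)\alpha$.
2. If $\mathrm{ov}(p,G)\ge\alpha$, some output $H$ has $\mathrm{dist}(G,H)=O(\alpha^{-2}\log(e/\alpha))$.

Even when $p$ is known, lists of size $e^{o(d)}$ cannot reach affinity $\alpha+\varepsilon$ in the first part, or improve the second by more than a constant factor (Proposition 7.2). We leave open whether affinity $\mathrm{poly}(\alpha)$ can be reached in time $\mathrm{poly}(d/\alpha)$.

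**Application to Linear Regression.** The lower bound of [DKP+21] concerns list-decodable regression, and queries bypass it as well.

**Corollary 1.6.** Let $G$ be the law of $(x,\langle\ell_*,x\rangle+\xi)$ for independent $x\sim\mathcal N(0,\Sigma)$ and $\xi\sim\mathcal N(0,\sigma^2)$, where $\Sigma\succ0$ and $\sigma>0$ are unknown. If $\mathrm{ov}(p,G)\ge\alpha$, then in time $\mathrm{poly}(d\kappa/\alpha)$ one can list $O(1/\alpha)$ vectors. With probability at least $0.99$, one of them satisfies $\|\Sigma^{1/2}(\hat\ell-\ell_*)\|\le\mathrm{poly}(\kappa/\alpha)\,\sigma$.

### 1.2 Comparison with Related Work

**Estimation.** Access to both samples and probabilities has been studied in distribution testing [CR14], and quadratic Goldreich–Levin theorems are known over finite fields [TW11]. We know of no earlier list-decoder for Gaussians that uses density queries.

The closest analogue of Theorem 1.4 is quantum. Arulandu, Chen, Chen, Li and Ma [ACC+26] find a nearly closest pure Gaussian state to a $d$-mode state in time $d^{\mathrm{poly}(1/\varepsilon)}$, with a mild dependence on its energy, using [IK22] for a warm start. Chen, Compton, Kane and Li [CCKL25] trade list size for accuracy when the covariance is known and outliers are only added. Both works refine a warm start by searching a low-dimensional subspace, and our Section 6 follows that outline.

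**Techniques.** Rotations that mix independent Gaussian samples go back to Kac [Kac56], and they have been used to test whether a quantum state is nearly Gaussian [GWM+25]. Related moves appear in Markov chain samplers [MAM10, GW10]. Passing to the neighbors of a random anchor is dependent random choice, as in [Gow98].

Section 5 adapts the fourth-moment filters of [DKK+16, DKL+23] and the Paley–Zygmund step of [IK22]. Section 6 draws on low-complexity gradient arguments [CD16, Eld18], gradients of smoothed oracles [DKK+24], weak regularity [FK99], and the separation of a quadratic form into large and small eigenvalues [DS14].

## 2 Technical Overview

**The ellipse test.** Any three points lie at equally spaced parameters on an ellipse centered at their centroid. Sliding them along it preserves their sum and the sum of their outer products. It therefore preserves their likelihood under *every* Gaussian. We accept a triple according to the Metropolis rule for a random slide, and triples of inliers are accepted with probability $\mathrm{poly}(\alpha)$.

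Now suppose that the first point lies on a thin Gaussian and the second lies far from it in the thin direction. Only a short arc of the ellipse then meets the Gaussian. However, the measure of accepted triples is dominated by a probability measure that is invariant under sliding. Such triples therefore have little accepted mass, whatever $p$ is. The argument works for every quadratic statistic, because a quadratic restricted to an ellipse is a trigonometric polynomial of degree two.

**From the test to an estimate.** We fix the first point as an anchor. With probability $\Omega(\alpha)$, the points accepted with it include many inliers, and almost all of them are close to $G$ in any given quadratic statistic. No thin direction can hide in such a population, so a fourth-moment filter finishes the proof of Theorem 1.3.

**Gaussian replacement.** Let $P^\circ$ be the Gaussian with the mean and covariance of $P$. Theorems 1.4 and 1.5 follow from one inequality. We sample a Gaussian $H$, without knowing $P$, such that for each reasonable $P$,
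$$\mathrm{KL}(P^\circ\|H)\le\mathrm{KL}(P\|p)+\varepsilon$$
with probability independent of $d$.

Normalize the warm start to be the standard Gaussian $\gamma$. We factor $P^\circ/\gamma$ approximately as $(H/\gamma)(U/\gamma)$. The parameters of $H$ lie in a small subspace built from derivatives of a smoothing of $p/\gamma$. The parameters of the Gaussian $U$ are nearly orthogonal to those derivatives. As a result $U/\gamma$ has mean at most about one under $p$, and it witnesses the required lower bound on $\mathrm{KL}(P\|p)$.

## 3 Preliminaries

All Gaussians are nondegenerate, and $\gamma=\mathcal N(0,I)$. We use exact real arithmetic, including eigendecompositions and Gaussian sampling. A *quadratic* is a nonconstant polynomial of degree at most two. Under any Gaussian, quadratics satisfy $\|q\|_a\le(a-1)\|q\|_2$ for $a\ge2$, and hence have exponential tails.

We use the inequality $\mathrm{ov}\ge\mathrm{aff}^2/2$ and three standard facts:
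$$\mathbb E_Ph\le\mathrm{KL}(P\|F)+\log\mathbb E_Fe^h,\tag{1}$$
$$-\log\int F^sH^{1-s}\le s\,\mathrm{KL}(P\|F)+(1-s)\,\mathrm{KL}(P\|H)\quad(0<s<1),\tag{2}$$
$$\mathrm{KL}(P^\circ\|G)\le\mathrm{KL}(P\|G)\quad\text{for Gaussian }G.\tag{3}$$
Equality holds in (2) when $P\propto F^sH^{1-s}$.

Let $\mathbb H$ be the Euclidean space of pairs $(a,A)$ of a vector and a symmetric matrix, with $\|(a,A)\|^2=\|a\|^2+\|A\|_F^2$. For $Q=\mathcal N(\mu,\Sigma)$ put
$$\theta(Q)=(\mu,\Sigma-I),\qquad\psi(Q)=(\Sigma^{-1}\mu,\,I-\Sigma^{-1}).$$
For $R\ge2$, call $Q$ *$R$-bounded* if $\|\theta(Q)\|\le R$ and $\Sigma\succeq I/R$. Such a $Q$ has $\mathrm{dist}(Q,\gamma)\le R^{O(1)}$, and every Gaussian within parameter distance $R$ of it is $R^{O(1)}$-bounded.

**Fact 3.1.** Let $Q,Q'$ be $R$-bounded.

1. $\|\theta(Q)-\theta(Q')\|$ and $\|\psi(Q)-\psi(Q')\|$ agree up to a factor $R^{O(1)}$.
2. $\mathrm{KL}(Q\|Q')$ is $R^{O(1)}$-Lipschitz in $\theta(Q')$, and $\mathbb E_Q\log^2(Q/Q')\le R^{O(1)}$.
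3. Every event $E$ satisfies $Q'(E)\ge(Q(E)/2)^{R^{O(1)}}$.

*Proof.* Part 1 follows from $\Sigma-\Sigma'=\Sigma(\Sigma'^{-1}-\Sigma^{-1})\Sigma'$. For part 2, put $e=\mu-\mu'$. Then
$$\nabla_{\theta(Q')}\,\mathbb E_Q\log Q'=\Big(\Sigma'^{-1}e,\ \tfrac12\Sigma'^{-1}(\Sigma-\Sigma'+ee^\top)\Sigma'^{-1}\Big).\tag{4}$$
This has norm $R^{O(1)}$ on the convex set of $R$-bounded parameters, which gives the Lipschitz bound and bounds the mean of $\log(Q/Q')$. The variance is $R^{O(1)}$ because the nonconstant coefficients have norm $R^{O(1)}$. For part 3, exponential tails give $\log(Q/Q')\le R^{O(1)}\log(2/Q(E))$ outside a set of $Q$-measure $Q(E)/2$. ∎

**Lemma 3.2.** Let $G,H$ be Gaussians and $L\ge1$. If $\mathrm{aff}(G,H)\ge e^{-L}$, then $\mathrm{dist}(G,H)\le e^{O(L)}$. If $\int G^sH^{1-s}\ge e^{-L}$ for all $s\in(0,1)$, then $\mathrm{dist}(G,H)=O(Le^{2L})$.

*Proof.* Choose coordinates with $G=\gamma$ and $H=\mathcal N(m,\mathrm{diag}(\lambda))$. Then
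$$-2\log\int G^sH^{1-s}=\sum_i\log\frac{1-s+s\lambda_i}{\lambda_i^s}+\sum_i\frac{s(1-s)m_i^2}{1-s+s\lambda_i},$$
and every term is nonnegative. Taking $s=1/2$ shows that
$$\sum_i\frac{m_i^2}{1+\lambda_i},\qquad\sum_{\lambda_i<2}(\lambda_i-1)^2,\qquad\sum_{\lambda_i\ge2}\log\lambda_i$$
are all $O(L)$. Together with the same bounds for $G$ and $H$ exchanged, this proves the first claim.

Taking $s=1/(2L)$ now gives $\sum_{\lambda_i\ge2}\log(1+s(\lambda_i-1))\le2L+O(1)$. Hence $\sum_{\lambda_i\ge2}(\lambda_i-1)=O(Le^{2L})$, and exchanging $G$ and $H$ again proves the second claim. ∎

## 4 The Ellipse Test

In this section and the next, fix a Gaussian $G$ with $\mathrm{ov}(p,G)\ge\alpha$. Write $\sigma_q$ for the standard deviation of $q$ under $G$. We show how to sample from a measure with the following two properties.

**Definition 4.1.** A function $N\ge0$ with $\int N\le1$ is *$\beta$-rich* if $N\ge\beta P$ for some probability density $P\le G/\beta$. It is *$(K,\delta)$-confined* if every quadratic $q$ satisfies
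$$N\{|q-\mathbb E_Gq|>K\sigma_q\}\le\delta .$$

For a triple $\mathbf y=(y_0,y_1,y_2)$ of points, define
$$e_{\mathbf y}(t)=\frac13\sum_{k=0}^2\Big(1+2\cos\big(t-\tfrac{2\pi k}3\big)\Big)y_k,\qquad O_t\mathbf y=\Big(e_{\mathbf y}(t),\ e_{\mathbf y}(t+\tfrac{2\pi}3),\ e_{\mathbf y}(t+\tfrac{4\pi}3)\Big).$$
In each of the $d$ coordinates, $O_t$ rotates $\mathbb R^3$ by the angle $t$ about $(1,1,1)$. The maps $O_t$ therefore form a group that preserves Lebesgue measure, $\sum_ky_k$ and $\sum_ky_ky_k^\top$. In particular $G^{\otimes3}\circ O_t=G^{\otimes3}$.

> **Algorithm 4.2 (Ellipse Test).**
> **Given:** an anchor $x\in\mathbb R^d$.
> **Operation:** Draw $y,z\sim p$ and a uniform $t\in[0,2\pi)$, and let $\mathbf y=(x,y,z)$. With probability $\min\{1,\tilde p^{\otimes3}(O_t\mathbf y)/\tilde p^{\otimes3}(\mathbf y)\}$, output $y$. Otherwise output nothing.

Assume for now that the oracle is exact. The output then has sub-probability density
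$$N_x(y)=\frac1{p(x)}\int\mathsf A(x,y,z)\,dz,\qquad\text{where}\quad\mathsf A(\mathbf y)=\mathbb E_t\min\{p^{\otimes3}(\mathbf y),\,p^{\otimes3}(O_t\mathbf y)\}.$$
Note that $N_x\le p$.

**Theorem 4.3.** Let $K(\delta)=(C/(\alpha\delta^2))^5$ for a large absolute constant $C$, and fix $\delta_1,\delta_2\in(0,1)$. With probability at least $\alpha/4$ over $x\sim p$, the measure $N_x$ is $(\alpha^6/64)$-rich and is $(K(\delta_i),\delta_i)$-confined for $i=1,2$.

Fix a nonnegative function $\nu\le\min(p,G)$ with $\int\nu=\alpha$. We first show that inliers pass the test.

**Lemma 4.4 (Completeness).** With probability at least $3/8$ over $x\sim\nu/\alpha$, $N_x$ is $(\alpha^6/64)$-rich.

*Proof.* Let $a=\nu^{\otimes3}/G^{\otimes3}\in[0,1]$ and $\bar a=\mathbb E_t\,a\circ O_t$. Since $G^{\otimes3}$ is invariant,
$$\mathsf A\ge G^{\otimes3}\,\mathbb E_t\min(a,a\circ O_t)\ge\nu^{\otimes3}\,\bar a .$$
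The set $\mathcal B=\{\bar a<\alpha^3/4\}$ is invariant, so $\nu^{\otimes3}(\mathcal B)=\int_{\mathcal B}\bar a\,G^{\otimes3}\le\alpha^3/4$. By Markov's inequality, with probability at least $1/2$ over $x\sim\nu/\alpha$, the section $\mathcal B_x$ has $\nu^{\otimes2}$-measure at most $\alpha^2/2$. Also $\nu(x)\ge\alpha p(x)/8$ with probability at least $7/8$. When both hold,
$$N_x(y)\ge\frac{\alpha^4}{32}\cdot\nu(y)\int\nu(z)\,\mathbf 1[(y,z)\notin\mathcal B_x]\,dz .$$
The function multiplying $\alpha^4/32$ has integral at least $\alpha^2/2$ and is at most $\alpha G(y)$. Its normalization is therefore at most $2G/\alpha$, and serves as $P$. ∎

The next lemma holds for every density $p$.

**Lemma 4.5 (Anti-Concentration on Ellipses).** For every quadratic $q$ and every $\eta>0$,
$$\mathsf A\{(x,y,z):|q(x)|<\eta|q(y)|\}=O(\eta^{1/4}).$$

*Proof.* We may assume $\eta^{1/4}\le1/3$. Call the event $E$. Since $\mathsf A\le\mathbb E_t\,p^{\otimes3}\circ O_t$ and $O_t$ preserves volume,
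$$\mathsf A(E)\le\int p^{\otimes3}(\mathbf y)\Pr_t[O_t\mathbf y\in E]\,d\mathbf y .$$
Fix $\mathbf y$ and let $T(t)=q(e_{\mathbf y}(t))$. If $O_t\mathbf y\in E$, then $|T(t)|<\eta\max|T|$.

As $T$ is a trigonometric polynomial of degree at most two, $|T(t)|=c\prod_k|e^{it}-z_k|$ with at most four factors. Moreover $\max|T|\le c\prod_k(1+|z_k|)$. So $|e^{it}-z_k|\le\eta^{1/4}(1+|z_k|)$ for some $k$. This forces $|z_k|\le2$ and confines $t$ to one of four arcs of length $O(\eta^{1/4})$. ∎

Lemma 4.5 treats one quadratic at a time. We now find anchors that work for all quadratics at once.

**Lemma 4.6 (Soundness).** With probability at least $15/16$ over $x\sim\nu/\alpha$, $N_x$ is $(K(\delta),\delta)$-confined.

*Proof.* Write $K=K(\delta)$ and $\bar N=\mathbb E_{x\sim\nu/\alpha}N_x$. Let $q$ have mean $0$ and variance $1$ under $G$. Split according to whether $|q(x)|>K^{1/9}$. Use $\nu\le G$ and Chebyshev's inequality in the first case, and $\nu\le p$ and Lemma 4.5 in the second. This gives
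$$\bar N\{|q|>K\}\le\frac{K^{-2/9}}\alpha+\frac1\alpha\,\mathsf A\{|q(x)|<K^{-8/9}|q(y)|\}=O(K^{-2/9}/\alpha).$$

The set $J=\{\bar N<\delta p/32\}$ does not depend on $q$, and $\bar N(J)\le\delta/32$. So $N_x(J)\le\delta/2$ with probability at least $15/16$. Outside $J$ we have $N_x\le p\le32\bar N/\delta$. For such $x$ and every normalized $q$,
$$N_x\{|q|>K\}\le\delta/2+O\big(K^{-2/9}/(\alpha\delta)\big)\le\delta .\qquad∎$$

*Proof of Theorem 4.3.* By Lemmas 4.4 and 4.6, the good anchors have probability at least $3/8-2/16=1/4$ under $\nu/\alpha$. Since $p\ge\nu$, they have probability at least $\alpha/4$ under $p$. ∎

## 5 Filtering a Confined Distribution

In this section we recover $G$ from a rich and confined measure $N$. A *trial* of $N$ outputs a point with sub-probability density $N$, and otherwise outputs nothing.

**Theorem 5.1.** Let $\beta\le1/2$ and $K_1\ge1$. Put $\Lambda=CK_1^2\beta^{-9}$ for a large absolute constant $C$, and put $\delta=\beta/(64(\Lambda+4))$. Suppose that $N$ is $\beta$-rich, $(K_1,\beta/20)$-confined, and $(K_2,\delta)$-confined for some $K_2\ge1$. With $n=d^2\log(2d)\,\mathrm{poly}(K_1/\beta)$ trials, Algorithm 5.2 runs in time $\mathrm{poly}(n)$. With probability at least $0.999$, its output is within parameter distance $\mathrm{poly}(K_1K_2/\beta)$ of $G$.

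> **Algorithm 5.2 (Filter).** Let $T$ be the multiset of outputs of $n$ trials. Give each point weight $w_y=1$, and repeat:
> 1. Choose coordinates in which the weighted mean is $0$ and the weighted covariance is $I$. Abort if this is impossible.
> 2. Find $q(y)=y^\top Ay$, with $A$ symmetric and $\|A\|_F=1$, that maximizes the weighted variance $\mathrm{Var}_wq$. This is an eigenvector computation.
> 3. If $\mathrm{Var}_wq\le\Lambda$, output the Gaussian with the weighted mean and covariance.
> 4. Otherwise let $b$ be the unweighted median of $q$ on $T$, and let $s_y=(q(y)-b)^2$. Multiply each positive weight by $1-s_y/s_{\max}$, where $s_{\max}$ is the largest score among points of positive weight.

*Proof of Theorem 5.1.* Each pass through Step 4 sets a weight to zero, so there are at most $n$ passes.

**Properties of the sample.** Use coordinates with $G=\gamma$, and let $P$ witness richness. Let $P'$ be $P$ conditioned on $\|y\|^2\le2d/\beta$, an event of probability at least $1/2$. Then $N\ge\beta P'/2$ and $P'\le2G/\beta$. We may thus regard each trial as producing, with probability $\beta/2$, an *inlier* drawn from $P'$. Let $S\subseteq T$ be the inliers. With probability at least $0.999$:

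- (a) $|S|\ge\beta n/4$.
- (b) For every quadratic $q$, at most $\beta n/10$ points of $T$ have $|q-\mathbb E_Gq|>K_1\sigma_q$, and at most $2\delta n$ have $|q-\mathbb E_Gq|>K_2\sigma_q$.
- (c) For every nonconstant affine $\ell$, at most $|S|/4$ points of $S$ have $|\ell|\le\beta\sigma_\ell/16$.
- (d) For every quadratic $q$, $\mathbb E_{y\sim S}(q(y)-\mathbb E_Gq)^2\le4\sigma_q^2/\beta$.

Property (a) is a Chernoff bound. Properties (b) and (c) follow from uniform convergence for classes of VC dimension $O(d^2)$, as the slab in (c) has $P'$-measure at most $1/8$. Property (d) is the matrix Chernoff bound for the vector of orthonormal Hermite polynomials of degrees one and two. Under $P'$, this vector has squared norm $O(d^2/\beta^2)$ and second moment at most $(2/\beta)I$. All four properties are affine invariant.

**The invariant.** We claim that throughout the algorithm
$$\sum_{y\in S}(1-w_y)\le\frac\beta8\sum_{y\in T}(1-w_y).\tag{5}$$
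Suppose that (5) holds at the start of a round. Then $w(S)\ge|S|/2\ge\beta n/8$. Apply (c) to $\ell-\mathbb E_w\ell$. Inliers of total weight at least $|S|/4$ lie outside the slab, so
$$\mathrm{Var}_w\ell\ge2^{-12}\beta^3\sigma_\ell^2\quad\text{for all affine }\ell.\tag{6}$$
In particular Step 1 does not abort. Next compare both $\mathbb E_wq$ and $\mathbb E_Gq$ with the weighted mean of $q$ on $S$. Cauchy–Schwarz and (d) give
$$|\mathbb E_wq-\mathbb E_Gq|\le\sqrt{8/\beta}\,\big(\sqrt{\mathrm{Var}_wq}+\sigma_q\big)\quad\text{for all quadratics }q.\tag{7}$$

Write $G=\mathcal N(\mu,\Sigma)$ in the coordinates of Step 1. By (6) and (7), $\|\Sigma\|_{\mathrm{op}}=O(\beta^{-3})$ and $\|\mu\|=O(\beta^{-2})$. The quadratic of Step 2 therefore has
$$\sigma_q^2=2\|\Sigma^{1/2}A\Sigma^{1/2}\|_F^2+4\|\Sigma^{1/2}A\mu\|^2=O(\beta^{-7}).$$
By (a) and (b), $|b-\mathbb E_Gq|\le K_1\sigma_q$. So (d) gives $\sum_Sw_ys_y=O(K_1^2\beta^{-8})|S|$. If Step 4 is reached, then $\sum_Tw_ys_y\ge w(T)\,\mathrm{Var}_wq\ge\Lambda|S|/2$. For large $C$ the first sum is at most $\beta/8$ times the second, and (5) is preserved.

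**The output.** At termination, (7) applied to all $y^\top Ay$ gives $\|\Sigma+\mu\mu^\top-I\|_F=O(\sqrt{\Lambda/\beta})$. Hence $\|\theta(G)\|\le\mathrm{poly}(K_1/\beta)$.

It remains to exclude thin directions. Let $\ell(y)=\langle v,y\rangle$ for a unit vector $v$, and let $D=\ell(y)-\ell(y')$ for two independent weighted draws. The stopping rule gives $\mathbb E_w\ell^4\le\Lambda+1$. So $\mathbb ED^2=2$ and $\mathbb ED^4\le2\Lambda+8$. By (b), $|D|\le2K_2\sigma_\ell$ except with probability $32\delta/\beta$. By Cauchy–Schwarz,
$$2\le4K_2^2\sigma_\ell^2+\sqrt{(32\delta/\beta)(2\Lambda+8)}=4K_2^2\sigma_\ell^2+1 .$$
Thus $\Sigma\succeq I/(4K_2^2)$. In coordinates where the output is $\gamma$, the Gaussian $G$ is $\mathrm{poly}(K_1K_2/\beta)$-bounded. ∎

### Proof of the Main Theorem

*Proof of Theorem 1.3.* Draw $\lceil40/\alpha\rceil$ anchors from $p$. For each anchor, run Algorithm 5.2 with Algorithm 4.2 supplying the trials, and list the outputs.

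An inexact oracle changes each acceptance probability, and hence $N_x$, by a factor of at most $\kappa^3$. Set $\beta=\alpha^6/(64\kappa^3)$, $\delta_1=\beta/(20\kappa^3)$ and $K_1=K(\delta_1)$. With $\delta$ as in Theorem 5.1, set $\delta_2=\delta/\kappa^3$ and $K_2=K(\delta_2)$. By Theorem 4.3, except with probability $e^{-10}$, some anchor meets the hypotheses of Theorem 5.1. Finally, $K_1K_2/\beta\le\mathrm{poly}(\kappa/\alpha)$. ∎

## 6 Gaussian Replacement

In this section we prove the inequality behind Theorems 1.4 and 1.5. Call a density $P$ *$R$-tame* if $P^\circ$ is $R$-bounded and $\mathbb E_P\log_+^2(P/\gamma)\le R$.

**Theorem 6.1.** Let $R\ge2$ and $\varepsilon\in(0,1]$. Suppose that we can evaluate a function $\phi\ge0$ whose integral $Z$ satisfies $|\log Z|\le R$. In time $\mathrm{poly}(d)\,2^{\mathrm{poly}(R/\varepsilon)}$, we can sample a Gaussian $H$ with the following property. For every $R$-tame $P$, with probability at least $2^{-\mathrm{poly}(R/\varepsilon)}$,
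$$\mathrm{KL}(P^\circ\|H)\le\mathrm{KL}(P\,\|\,\phi/Z)+\varepsilon .$$

### 6.1 Splitting a Gaussian

Let $c_i=(a_i,A_i)$, for $1\le i\le m$, lie in the unit ball of $\mathbb H$, and let $\eta>0$. Let $V_j\subseteq\mathbb R^d$ be spanned by $a_1,\dots,a_j$ and the eigenvectors of $A_1,\dots,A_j$ whose eigenvalues exceed $\eta$ in absolute value. Write $\Pi_j$ for the orthogonal projection onto $V_j$. Define
$$\mathbb H_j=\{(a,A):a\in V_j,\ A=\Pi_jA\Pi_j\},\qquad\mathcal K_j=\mathbb H_j+\sum_{i\le j}[-R,R]\,c_i .$$
The sets $\{0\}=\mathcal K_0\subseteq\dots\subseteq\mathcal K_m$ are closed and convex. Since $\dim V_m\le m(1+\eta^{-2})$, their span has dimension $\mathrm{poly}(m/\eta)$.

**Lemma 6.2 (Splitting).** There is $\Xi=R^{O(1)}$ for which the following holds whenever $\rho:=2Rm\eta\le1/\Xi$. For every $R$-bounded $Q$, there are $\Xi$-bounded Gaussians $H_j,U_j$, for $0\le j\le m$, that depend only on $Q,c_1,\dots,c_j$ and satisfy:

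1. $\theta(H_j)\in\mathcal K_j$ and $\|\theta(H_j)\|\le R$.
2. $\mathrm{KL}(Q\|H_j)\le\mathbb E_Q\log(U_j/\gamma)+\Xi\rho$.
3. For some $j<m$, $\langle c_{j+1},\theta(U_j)\rangle\le\Xi(\rho+m^{-1/2})$.

*Proof.* We write $\approx$ for equality up to $R^{O(1)}\rho$, using the Frobenius norm for matrices.

**Perturbations of small operator norm.** Let $F=\mathcal N(\mu,\Sigma)$ be $R^{O(1)}$-bounded, and let $\|B\|_F\le R$ and $\|B\|_{\mathrm{op}}\le\rho$. Write $F+B=\mathcal N(\mu,\Sigma+B)$. For $s\in[0,1]$, the Gaussian $F+sB$ is $R^{O(1)}$-bounded, so $X=(\Sigma+sB)^{-1}$ has $\|X-I\|_F\le R^{O(1)}$. It follows that $XBX\approx B$. Also $Bv\approx0$ whenever $\|v\|\le R^{O(1)}$. Differentiating in $s$, using (4), and integrating gives
$$\psi(F+B)\approx\psi(F)+(0,B),\qquad\mathbb E_Q\log\frac{F+B}F\approx\tfrac12\langle B,\Sigma_Q-\Sigma\rangle-\tfrac14\|B\|_F^2.\tag{8}$$
The matrix $\Sigma+\Sigma^{-1}-2I=(\Sigma-I)^2\Sigma^{-1}$ has trace norm $R^{O(1)}$, so we also have
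$$\langle B,\Sigma-I\rangle\approx\langle B,I-\Sigma^{-1}\rangle.\tag{9}$$

**The construction.** Fix $j$, and write points as $(x,z)\in V_j\oplus V_j^\perp$. Let
$$H^0=Q(x)\,\gamma(z),\qquad U^0=\gamma(x)\,Q(z\mid x).$$
Then $H^0U^0=Q\gamma$, so $\psi(H^0)+\psi(U^0)=\psi(Q)$. The vector $\theta(H^0)$ is the projection of $\theta(Q)$ onto $\mathbb H_j$, and $H^0$ is $R$-bounded.

The law $Q(z\mid x)$ has regression matrix $\Sigma_{zx}\Sigma_{xx}^{-1}$, of Frobenius norm at most $R^2$. Its covariance is within $R+R^3$ of $I$ in Frobenius norm. Hence $\|\theta(U^0)\|\le R^{O(1)}$. The precision matrix of $U^0$ is at most $\Sigma_Q^{-1}+I$, so $U^0$ is $R^{O(1)}$-bounded.

Call a symmetric matrix $B$ *flat* if $\Pi_jB\Pi_j=0$, $\|B\|_F\le R$ and $\|B\|_{\mathrm{op}}\le\rho$. For $i\le j$, the component of $c_i$ orthogonal to $\mathbb H_j$ is $(0,A_i')$, where $A_i'=A_i-\Pi_jA_i\Pi_j$. The large eigenvalues cancel in this difference. So $\|A_i'\|_{\mathrm{op}}\le2\eta$, and $A_i'$ is flat.

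Let $h_j$ be the point of $\mathcal K_j$ closest to $\theta(Q)$, and put $r_j=\theta(Q)-h_j$. Since $0\in\mathcal K_j$, we have $\|h_j\|\le R$ and $\langle h_j,r_j\rangle\ge0$. Since $\mathcal K_j$ is invariant under translation by $\mathbb H_j$, we have $r_j\perp\mathbb H_j$. Therefore $h_j=\theta(H^0)+(0,B)$, where $B$ is a combination of the $A_i'$ with coefficients in $[-R,R]$. In particular $B$ is flat. Define
$$H_j=H^0+B,\qquad U_j=U^0+(-B).$$
Both are $R^{O(1)}$-bounded, and part 1 holds because $\theta(H_j)=h_j$.

**Part 2.** For every flat $B'$, the pair $(0,B')$ is orthogonal to both $\psi(H^0)$ and $\theta(H^0)$. Applying (9) to $U^0$ and to $Q$ therefore gives
$$\langle B',\Sigma_{U^0}\rangle\approx\langle B',\Sigma_Q\rangle,\qquad\text{and hence}\qquad\langle(0,B'),\theta(U_j)\rangle\approx\langle(0,B'),r_j\rangle.\tag{10}$$
By (8) and (10),
$$\mathbb E_Q\log\frac{H_jU_j}{Q\gamma}\approx\tfrac12\langle B,\Sigma_Q-\Sigma_{H^0}-B\rangle=\tfrac12\langle h_j,r_j\rangle\ge0 .$$
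Rearranging proves part 2.

**Part 3.** Both $\theta(U_j)$ and $r_j$ are orthogonal to $\mathbb H_j$. So (10) with $B'=A_i'$, together with (8), gives
$$\langle c_i,\theta(U_j)\rangle\approx\langle c_i,r_j\rangle\quad(i\le j),\qquad\psi(U_j)+\psi(H_j)\approx\psi(Q).\tag{11}$$
Choose $j<m$ with $\|r_j\|^2-\|r_{j+1}\|^2\le R^2/m$. This decrease is at least $\|r_j-r_{j+1}\|^2$, because $h_j\in\mathcal K_{j+1}$. It is also at least $\langle c_{j+1},r_j\rangle^2$, because $h_j+\langle c_{j+1},r_j\rangle c_{j+1}\in\mathcal K_{j+1}$. Hence
$$\|h_j-h_{j+1}\|\le R/\sqrt m,\qquad|\langle c_{j+1},r_{j+1}\rangle|\le2R/\sqrt m .$$
By (11) and Fact 3.1(1), both $\|\theta(U_j)-\theta(U_{j+1})\|$ and $|\langle c_{j+1},\theta(U_{j+1})\rangle|$ are at most $R^{O(1)}(\rho+m^{-1/2})$. Part 3 follows. ∎

### 6.2 Finding Directions with Queries

Set $M=100R/\varepsilon$, $\tau=1/(2\Xi)$, $W=6M/\tau$ and $\zeta=\varepsilon/(16W)$. Let $f$ be $\phi/\gamma$ clipped to the interval $[e^{-M},e^M]$. With $\xi\sim\gamma$, let $\tilde f(x)=\mathbb Ef(x+\sqrt\tau\xi)$, and define
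$$c(x)=\frac{(\nabla\tilde f(x),\frac12\nabla^2\tilde f(x))}{W\tilde f(x)}=\frac1W\,\mathbb E\left[\frac{f(x+\sqrt\tau\xi)}{\tilde f(x)}\left(\frac\xi{\sqrt\tau},\frac{\xi\xi^\top-I}{2\tau}\right)\right].\tag{12}$$

We claim that $\|c(x)\|\le1$. The ratio inside the expectation has mean one and is at most $e^{2M}$. The inner product of the pair with a unit vector of $\mathbb H$ is a quadratic of $L^2$ norm at most $1/\tau$. Hölder's inequality with exponent $2M$ bounds the expectation of their product by $2eM/\tau\le W$.

Call a Gaussian $U$ *quiet* if $\mathbb E_Uf\le e^{\varepsilon/4}\,\mathbb E_\gamma f$.

**Lemma 6.3.** Suppose that $U$ is $\Xi$-bounded and not quiet. Then $\langle c(x),\theta(U)\rangle>2\zeta$ with probability at least $2^{-\mathrm{poly}(R/\varepsilon)}$ over $x\sim\mathcal N(0,(1-\tau)I)$.

*Proof.* Write $\theta(U)=(\mu,E)$. For $s\in[0,1]$, let $F_s=\mathcal N(s\mu,(1-\tau)I+sE)$, and let $F_s'$ be the density proportional to $\tilde fF_s$. Then
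$$\frac d{ds}\log\mathbb E_{F_s}\tilde f=W\,\mathbb E_{F'_s}\langle c(x),\theta(U)\rangle .$$
The values of $\mathbb E_{F_s}\tilde f$ at $s=0$ and $s=1$ are $\mathbb E_\gamma f$ and $\mathbb E_Uf$. So for some $s$ the expectation on the right exceeds $4\zeta$.

The integrand is at most $\Xi$. The desired event therefore has $F'_s$-probability at least $2\zeta/\Xi$, and $F_s$-probability at least $2\zeta e^{-2M}/\Xi$. After rescaling so that $F_0=\gamma$, the Gaussian $F_s$ is $2\Xi$-bounded. Now apply Fact 3.1(3). ∎

> **Algorithm 6.4 (Gaussian Replacement).** Choose $m,1/\eta=\mathrm{poly}(R/\varepsilon)$ so that $\Xi(\rho+m^{-1/2})\le\zeta$.
> 1. For $i=1,\dots,m$, draw $x_i\sim\mathcal N(0,(1-\tau)I)$. Estimate $c(x_i)$ from (12) to error $\zeta/\Xi$, with success probability at least $1/2$. Let $c_i$ be the projection of the estimate onto the unit ball.
> 2. Choose $\theta(H)$ uniformly from the ball of radius $2R$ in the span of $\mathcal K_m$. Output $H$ if it is a $2\Xi$-bounded Gaussian, and output $\gamma$ otherwise.

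*Proof of Theorem 6.1.* By Chebyshev's inequality, each estimate in Step 1 needs $\mathrm{poly}(d,e^M,\Xi/\zeta)$ evaluations. This gives the running time.

We first bound the effect of clipping. Let $u=P/\gamma$ and $v=\phi/\gamma$. Pointwise,
$$\log\frac vf\le\log_+(ve^{-M})\le\frac vu\,e^{-M/2}+\Big(\log u-\frac M2\Big)_+\le\frac vu\,e^{-M/2}+\frac{\log_+^2u}{2M}.$$
So $\mathbb E_P\log(v/f)\le e^{R-M/2}+R/(2M)$. Also $\mathbb E_\gamma f\le Z(1+e^{R-M})$. The density $F=f\gamma/\mathbb E_\gamma f$ therefore satisfies
$$\mathrm{KL}(P\|F)\le\mathrm{KL}(P\,\|\,\phi/Z)+\varepsilon/4 .$$

Apply Lemma 6.2 to $Q=P^\circ$ and the vectors $c_i$ of the algorithm. Condition on $c_1,\dots,c_j$. If $U_j$ is not quiet, Lemma 6.3 gives $\langle c_{j+1},\theta(U_j)\rangle>\zeta$ with probability $2^{-\mathrm{poly}(R/\varepsilon)}$. So with probability $2^{-\mathrm{poly}(R/\varepsilon)}$, this inequality holds for every $j<m$ at which $U_j$ is not quiet. In that event, part 3 of Lemma 6.2 shows that some $U_j$ is quiet.

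For this $j$, the function $\log(U_j/\gamma)$ has degree at most two, so it has the same mean under $P$ and $P^\circ$. Part 2 of Lemma 6.2 and (1) give
$$\mathrm{KL}(P^\circ\|H_j)\le\mathrm{KL}(P\|F)+\log\frac{\mathbb E_{U_j}f}{\mathbb E_\gamma f}+\Xi\rho\le\mathrm{KL}(P\,\|\,\phi/Z)+\frac{3\varepsilon}4 .$$
Step 2 samples in dimension $\mathrm{poly}(R/\varepsilon)$. With probability $2^{-\mathrm{poly}(R/\varepsilon)}$ it lands within $\varepsilon/\Xi^{C}$ of $\theta(H_j)$, for a large constant $C$. By Fact 3.1(2), this costs at most a further $\varepsilon/4$. ∎

## 7 Applications

In Sections 7.1 and 7.2 the oracle is exact. We first prepare the input to Theorem 6.1.

**Lemma 7.1 (Warm Start).** Suppose that $\mathrm{ov}(p,G)\ge\alpha$. In time $\mathrm{poly}(d/\alpha)$ we can choose affine coordinates and a multiple $\phi$ of the oracle so that, with probability $\Omega(\alpha^2)$, the following hold for $R=\mathrm{poly}(2/\alpha)$:

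- $G$ is $R$-bounded;
- $|\log\int\phi|\le R$;
- every density $P$ with $\int P^2/G\le1/\alpha$ is $R$-tame.

*Proof.* Choose coordinates in which a random member of the list from Theorem 1.3 is $\gamma$. With probability $\Omega(\alpha)$, $G$ is then $R_0$-bounded for $R_0=\mathrm{poly}(2/\alpha)$. Let $R$ be a large constant power of $R_0/\alpha$.

Draw $x\sim p$ and scale the oracle so that $\phi(x)=\gamma(x)$. Then $\int\phi=\gamma(x)/p(x)$, which exceeds $e^R$ with probability at most $e^{-R}$. The set $\{p>e^R\gamma\}$ has $\gamma$-measure at most $e^{-R}$, so by Fact 3.1(3) it has $G$-measure at most $\alpha/2$. Its complement thus has $p$-measure at least $\alpha/2$. Hence $|\log\int\phi|\le R$ with probability at least $\alpha/4$.

Now let $\int P^2/G\le1/\alpha$. Then $\mathbb E_P\log_+^2(P/G)\le\mathbb E_P(P/G)\le1/\alpha$. Cauchy–Schwarz, hypercontractivity and Fact 3.1(2) give $\mathbb E_P\log^2(G/\gamma)\le R_0^{O(1)}/\sqrt\alpha$. Finally, (3) and Jensen's inequality give $\mathrm{KL}(P^\circ\|G)\le\log(1/\alpha)$. So $\mathrm{aff}(P^\circ,G)\ge\sqrt\alpha$ by (2), and $P^\circ$ is $R$-bounded by Lemma 3.2. ∎

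### 7.1 List Decoding with Optimal Error

*Proof of Theorem 1.5.* Under either hypothesis, $\mathrm{ov}(p,G)\ge\alpha^2/2$. Run Lemma 7.1 with parameter $\alpha^2/2$, followed by Algorithm 6.4, and repeat this $2^{\mathrm{poly}(1/(\alpha\varepsilon))}$ times. For any fixed $P$ with $\int P^2/G\le\alpha^{-2}$, with probability at least $0.995$ some output satisfies $\mathrm{KL}(P^\circ\|H)\le\mathrm{KL}(P\|p)+\varepsilon$. Applying (2) to $P^\circ$ and then using (3), we get for all $s\in(0,1)$
$$-\log\int G^sH^{1-s}\le s\,\mathrm{KL}(P\|G)+(1-s)\,\mathrm{KL}(P\|p)+\varepsilon .$$

For part 1, take $P\propto\sqrt{pG}$ and $s=1/2$. Then $\int P^2/G=\mathrm{aff}(p,G)^{-2}$, and the right side equals $\varepsilon-\log\mathrm{aff}(p,G)$.

For part 2, take $P\propto\min(p,G)$. Then $P\le G/\alpha$ and $P\le p/\alpha$, so the right side is at most $\log(e/\alpha)$ for every $s$. Now apply Lemma 3.2. ∎

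The matching lower bound hides a thin Gaussian inside $p=\gamma$. It is a high-dimensional version of an example in [IK22].

**Proposition 7.2.** Fix $\alpha,\varepsilon\in(0,1)$. For a uniformly random unit vector $v$, let $G_v=\mathcal N(0,I-(1-\sigma^2)vv^\top)$. There is $c>0$ such that, for large $d$ and any fixed list of at most $e^{cd}$ Gaussians, each of the following holds with probability at least $0.99$.

1. For a suitable $\sigma$, $\mathrm{aff}(\gamma,G_v)=\alpha$, but $\mathrm{aff}(G_v,H)<\alpha+\varepsilon$ for every listed $H$.
2. For small $\alpha$ and a suitable $\sigma$, $\mathrm{ov}(\gamma,G_v)\ge\alpha$, but $\mathrm{dist}(G_v,H)=\Omega(\alpha^{-2}\log(1/\alpha))$ for every listed $H$.

*Proof.* In part 1, choose $\sigma\in(0,1)$ with $2\sigma/(1+\sigma^2)=\alpha^2$. In part 2, note that $G_v\ge\gamma$ wherever $|\langle v,x\rangle|\le\sigma\sqrt{2\log(1/\sigma)}$. So some $\sigma^2=\Theta(\alpha^2/\log(1/\alpha))$ gives overlap at least $\alpha$.

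Any $H$ with $\mathrm{aff}(G_v,H)\ge\alpha$ or $\mathrm{dist}(G_v,H)\le\sigma^{-2}$ for some $v$ is $R$-bounded, with $R$ depending only on $\alpha$. For such an $H=\mathcal N(\mu,\Sigma)$, the functions $\langle v,\mu\rangle$ and $v^\top(\Sigma-I)v$ are $2R$-Lipschitz on the sphere. Their means are at most $R/\sqrt d$ in absolute value.

By concentration on the sphere and a union bound, we may assume that both functions are smaller than any fixed constant for all these $H$. Their marginals along $v$ are then as close to $\mathcal N(0,1)$ as we wish. Part 1 follows because passing to a marginal cannot decrease affinity. Part 2 follows from $v^\top\Sigma v\ge1/2$. ∎

### 7.2 The Closest Gaussian

*Proof of Theorem 1.4.* Let $a_*=\sup_G\mathrm{aff}(p,G)$. We may assume that $a_*>\varepsilon$, since otherwise every output is correct.

The supremum is attained. Indeed, as the parameters of $G$ leave every compact set, Lemma 3.2 shows that $\mathrm{aff}(G,G')\to0$ for each Gaussian $G'$. The functions $\sqrt{G'}$ span a dense subspace of $L^2$, so $\mathrm{aff}(p,G)\to0$ as well.

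Let $G$ be a maximizer, and let $P=\sqrt{pG}/a_*$. The first-order condition says that the gradient of $\log G$ with respect to its parameters has mean zero under $P$. In other words, $P^\circ=G$.

Run Lemma 7.1 with parameter $\varepsilon^2/2$, and suppose that it succeeds. Then $P$ is $\mathrm{poly}(1/\varepsilon)$-tame, because $\int P^2/G=a_*^{-2}$. Start from $H_0=\gamma$, and obtain $H_{j+1}$ by running Algorithm 6.4 on $\phi_j=\sqrt{\phi H_j}$ with accuracy $\varepsilon^2/40$. Since $P^\circ=G$ and $G$ is optimal,
$$0\le\mathrm{KL}\Big(P\,\Big\|\,\frac{\phi_j}{\int\phi_j}\Big)=\frac12\mathrm{KL}(G\|H_j)+\log\frac{\mathrm{aff}(p,H_j)}{a_*}\le\frac12\mathrm{KL}(G\|H_j).$$
As long as $\mathrm{KL}(G\|H_j)\le\mathrm{KL}(G\|\gamma)+1$, the left inequality gives $|\log\int\phi_j|\le\mathrm{poly}(1/\varepsilon)$. So Theorem 6.1 applies, and with probability $2^{-\mathrm{poly}(1/\varepsilon)}$,
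$$\mathrm{KL}(G\|H_{j+1})\le\tfrac12\mathrm{KL}(G\|H_j)+\varepsilon^2/40 .$$
After $O(\log(2/\varepsilon))$ successful rounds, $\|\sqrt G-\sqrt{H_j}\|_2^2\le\mathrm{KL}(G\|H_j)\le\varepsilon^2/9$. Hence $\mathrm{aff}(p,H_j)\ge a_*-\varepsilon/3$. Repeating the whole procedure $2^{\mathrm{poly}(1/\varepsilon)}$ times gives a list $\mathcal L$ that contains such a Gaussian with probability at least $0.995$.

It remains to select from $\mathcal L$. Write $\tilde p=Zp$. For $x\sim H$, the variable $\sqrt{\tilde p(x)/H(x)}$ has mean $\sqrt Z\,\mathrm{aff}(p,H)$ and second moment $Z$. With $O(|\mathcal L|/\varepsilon^2)$ queries per candidate, all these means are estimated to within $\sqrt Z\varepsilon/3$ with probability at least $0.995$. Output the candidate with the largest estimate. ∎

### 7.3 Linear Regression

*Proof of Corollary 1.6.* Apply Theorem 1.3 in $\mathbb R^{d+1}$. For each output $H$, let $\hat\ell$ minimize the variance $V_H(\ell)$ of $b-\langle\ell,x\rangle$ under $(x,b)\sim H$. If $\mathrm{dist}(G,H)\le\Delta$, then
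$$\sigma^2+\|\Sigma^{1/2}(\hat\ell-\ell_*)\|^2=V_G(\hat\ell)\le\Delta V_H(\hat\ell)\le\Delta V_H(\ell_*)\le\Delta^2\sigma^2.\qquad∎$$
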